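# ROBUST PCA WITH A KNOWN DICTIONARY: THE OVERLAP REPLACES THE RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much a known dictionary helps an efficient algorithm to remove adversarial outlier columns from a low-rank matrix. The answer depends on one integer, the dimension $m$ of the intersection of the inlier subspace with the span of the dictionary. Consider $n$ Gaussian columns, with the rank $r$ and the number $k$ of outliers at most small multiples of $n$. We give black-box reductions in both directions between stable recovery *with* the dictionary at rank $r$ and stable recovery *without* it at rank $m$. Neither reduction changes $k$. We obtain a polynomial-time algorithm that tolerates on the order of $\min\{n,\ n^{3/2}/(m\sqrt{\log n})\}$ outliers, independently of $r$. This is optimal up to logarithms under the planted sparse vector conjecture. Dictionary based outlier pursuit, in contrast, can fail as soon as $k>n/m$.

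***Index Terms***— robust PCA, outlier identification, dictionaries, reductions, planted sparse vector

## 1. INTRODUCTION

Let a matrix $M\in\mathbb R^{n_1\times n}$ be generated as
$$M=L+DC+N. \tag{1}$$
Here $L$ has rank $r$ and column space $\mathcal U$, the dictionary $D\in\mathbb R^{n_1\times d}$ is known, $C$ has at most $k$ nonzero columns, and $N$ is noise. Li et al. [1] estimate $\mathcal U$ and the outlier locations by Dictionary based Outlier Pursuit (DOP), whose noiseless form is
$$\min_{L,C}\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{s.t.}\quad M=L+DC. \tag{2}$$
Their guarantee allows at best $k=O(n/r)$. As they note, Outlier Pursuit [2] reaches this order without a dictionary, although their experiments suggest that the dictionary helps. This raises a question about the model itself: *what can an efficient algorithm do with $D$ that it cannot do without it?*

**Our Approach:** We show that the dictionary replaces the rank by the *overlap*
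$$m=\dim\big(\mathcal U\cap\operatorname{col}(D)\big).$$
The part of $M$ orthogonal to the dictionary contains no outliers, and it reveals $r-m$ dimensions of the row space of $L$. Removing these dimensions lowers the rank to $m$, but it smears the outliers over all columns. After orthonormalization, the smear has small spectral norm however large the outliers are. Any noise-tolerant algorithm for rank $m$ can therefore point to a set of columns dominated by outliers. We downweight these columns and repeat. When $N=0$, the procedure ends with exact recovery.

**Background:** The analyses of (2) in [1, 3] assume subspace incoherence, which forces $m=0$. Without a dictionary, adversarial outliers are studied in [2, 4], and the hyperplane case is essentially the problem of finding a sparse vector planted in a random subspace [5–7]. The best guarantee we know of for Gaussian inliers is that of Diakonikolas et al. [8], which allows about $n^{3/2}/r^{1+\epsilon}$ outliers. When $r$ is proportional to $n$, these results allow at most about $\sqrt n$ outliers. Ours allows a constant fraction of the columns whenever $m\le\sqrt{n/\log n}$.

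Several ingredients come from earlier work. When $m=0$ and $N=0$, the whole row space of $L$ is visible, and $\ell_1$ decoding [9] already applies. Reading latent factors from uncontaminated coordinates is the idea behind negative controls [10]. Our deletion rule is the filter of robust statistics [11], with the weight accounting of [12]. To obtain an explicit rate, we use the relaxation of [13] and a centered version of the Schatten-norm certificate of [8], which we prove for completeness. Our contribution is the passage from $r$ to $m$.

**Notation.** We write $|x|$ for the Euclidean norm, $\|X\|$ for the spectral norm, and $\|X\|_{1,2}$ for the sum of the column norms. The matrix $X_I$ is $X$ with its columns outside $I$ set to zero, and $x_I$ is defined likewise. The projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $P$ is the projection onto $\operatorname{col}(D)^\perp$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A matrix is $O(\delta)$ if its spectral norm is. Singular value decompositions are treated as exact operations.

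## 2. PRELIMINARIES

Fix a factor matrix $W\in\mathbb R^{r\times n}$, unknown to the algorithm. Let $W_0$ be its first $r-m$ rows and $W_1$ its last $m$ rows. Let $\alpha\ge1$.

**Definition 2.1** (Instance). *An $(m,k,\alpha)$-instance over $W$ is an input $(M,D,\tau,\rho)$ with*
$$M=BW\Lambda+DC+N,$$
*where the following hold.*

*(i) $\operatorname{rank}B\le\rho$ and $\|N\|\le\tau$.*

*(ii) $\Lambda$ is diagonal with entries in $[0,1]$. Outside a set $S$ of at most $k$ indices, $\Lambda_{jj}=1$ and the columns of $C$ vanish.*

*(iii) $HPB=[\,I_{r-m}\ \ 0\,]$ for some $H$ with $\alpha\tau\|H\|\le1$.*

The matrix $\Lambda$ lets an outlier hide the background. This covers the simulations of [1], where $L$ vanishes on the outlier columns. Condition (iii) says that $W_0$ can be read outside the dictionary, above the noise level. All of $B,S,\Lambda,C,N$ may depend on $W$.

**Definition 2.2** (Solver). *An algorithm is an $(m,k,\alpha)$-solver for $W$ if, on every such instance, it returns a subspace $\widehat{\mathcal U}$ with*
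$$\dim\widehat{\mathcal U}\le\rho,\qquad \|P_{\widehat{\mathcal U}^\perp}B\|\le\alpha\tau. \tag{3}$$
*A **dictionary-free** $(k,\alpha)$-solver is the case $D=I$ and $m=r$, in which (iii) is void.*

If $\tau=0$ and $\rho=\operatorname{rank}B$, then (3) gives $\widehat{\mathcal U}=\operatorname{col}(B)$. The outliers are then exactly the columns of $M$ outside $\widehat{\mathcal U}$.

**Definition 2.3** (Spread Property). *$W$ is $(k,\delta)$-spread if $\|WW^\top-I\|\le\delta$ and $\|W_\Omega\|\le\delta$ whenever $|\Omega|\le2k$.*

For $\delta\le1/2$ and $|I^c|\le2k$, this property gives $\|W\|\le2$ and $\sigma_r(W_I)^2\ge1-\delta-\delta^2\ge1/4$. Hence
$$\|Z\|\le2\|ZW_I\|\quad\text{for every }Z. \tag{4}$$

We call $W$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/n)$. The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ except with probability $2e^{-t^2/2}$ [14, Cor. 5.35]. Take $t=\delta\sqrt n/8$ and a union bound over at most $(en/2k)^{2k}$ sets $\Omega$. For some $c=c(\delta)>0$ and all $r,k\le cn$, a Gaussian $W$ is then $(k,\delta)$-spread with probability at least $1-4e^{-cn}$.

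Columns drawn independently from $\mathcal N(0,\Sigma)$, with $\Sigma$ of rank $r$, form a matrix $BW$ with $W$ Gaussian and $BB^\top=n\Sigma$. We may choose $B$ so that $PB$ has orthogonal columns of decreasing length. Then (iii) holds with
$$m=r-\#\{\text{eigenvalues of }nP\Sigma P\text{ exceeding }\alpha^2\tau^2\}.$$
At $\tau=0$ this is exactly $\dim(\mathcal U\cap\operatorname{col}(D))$. With noise, directions that nearly lie in the dictionary count towards the overlap. No frame bound, angle or condition number is assumed.

Finally, let $\mathcal R_t(X)$ be the span of the right singular vectors of $X$ with singular values above $t$. For a matrix $Q$ with orthonormal rows, the SVD gives two facts.

(f1) If the rows of $Q$ lie in $\mathcal R_t(X)$, then $Q=YX$ for some $Y$ with $t\|Y\|\le1$.

(f2) If they are orthogonal to $\mathcal R_t(X)$, then $\|XQ^\top\|\le t$.

## 3. THEORETICAL GUARANTEES

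We describe the reduction and state its guarantees, and then give the proofs.

### 3.1. Recovery by Rank Reduction

The procedure uses a parameter $\delta$, a dictionary-free solver $\mathcal A$, and the absolute constant $\kappa$ of Lemma 3.1 below.

**Algorithm 1.** Set $t=\tau/\delta$, $\mathcal F=\mathcal R_t(PM)$, $J=[n]$, and $w_j=1$ for all $j$. Repeat the following steps.

1. If $\dim\mathcal R_t(M_J)\le\rho$, return the span of the left singular vectors of $M_J$ with singular values above $t$.
2. Let the rows of $X$ be an orthonormal basis of $\mathcal R_t(M_J)\cap\mathcal F^\perp$. If there are more than $m+1$ rows, keep any $m+1$. Let $p$ be the number kept.
3. Run $\mathcal A$ on $X$ with noise level $\kappa\delta$ and rank bound $p-1$. Choose a unit vector $y$ orthogonal to its output, and set the scores $x_j=(X^\top y)_j^2$.
4. Replace $w$ by $w-\theta x$, with the largest $\theta$ that keeps $w\ge0$. Remove from $J$ all $j$ with $w_j=0$.

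For $m=0$, the solver simply returns $\{0\}$, so the algorithm uses only linear algebra.

**Theorem 3.1.** *Let $0\le m\le r$ and $\alpha\ge1$.*

*(a) Let $W$ be $(k,\delta)$-spread with $\delta=1/(6\kappa\alpha)$. Suppose $\mathcal A$ is a dictionary-free $(k,\alpha)$-solver for $W_1$ on inputs with at most $m+1$ rows. Then Algorithm 1 is an $(m,k,\delta^{-2})$-solver for $W$, for every dictionary. It calls $\mathcal A$ at most $2k$ times.*

*(b) Conversely, fix any $D$ with $\operatorname{rank}D>m$ and $n_1-\operatorname{rank}D\ge r-m$. Given $W_0$, one call to an $(m,k,\alpha)$-solver for $W$ with this dictionary yields a dictionary-free $(k,2\alpha)$-solver for $W_1$ on inputs with at most $m+1$ rows.*

The conditions on $D$ in (b) say only that overlap $m$ is possible and leaves room for an outlier. The limit of $m+1$ rows can be lifted by applying (a) with $r=m$ and $D=I$.

For Gaussian $W$, the spread property holds with high probability once $r,k\le c(\alpha)n$, and the reduction in (b) can sample $W_0$ itself. Thus the two problems have the same complexity, up to polynomial factors in time and a change of the accuracy constant, **for the same number of outliers**. Any algorithm or hardness result for one transfers to the other.

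The next theorem gives an explicit rate.

**Theorem 3.2.** *There are absolute constants $c,\alpha>0$ and a polynomial-time algorithm with the following property. Let $W$ be Gaussian, and suppose*
$$1\le r\le cn,\qquad 1\le k\le cn,\qquad km\sqrt{\log n}\le c\,n^{3/2}. \tag{5}$$
*With probability $1-O(n^{-2})$, the algorithm is an $(m,k,\alpha)$-solver for $W$. In particular, it recovers $\mathcal U$ and the outlier locations exactly when $N=0$.*

### 3.2. Proof of Theorem 3.1

The key step shows that $X$ is a dictionary-free instance over the fixed matrix $W_1$, whatever the adversary and the earlier rounds have done.

**Lemma 3.1.** *There is an absolute constant $\kappa\ge4$ with the following property. Let $\delta\le1/\kappa$, let $W$ be $(k,\delta)$-spread, and let the input be an $(m,k,\delta^{-2})$-instance. Suppose Step 2 is reached with $|S\cup J^c|\le2k$. Then $p\ge1$, $X=X_J$, and some $Z\in\mathbb R^{p\times m}$ satisfies*
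$$\|X-ZW_1-X_S\|\le\kappa\delta,\qquad \operatorname{rank}Z\le p-1,\qquad\|Z\|\le3. \tag{6}$$

*Proof.* Put $I=J\setminus S$. Since $PD=0$, we have $PM=PBW\Lambda+PN$. As $t\ge\tau$, it follows that $q:=\dim\mathcal F\le\rho<\dim\mathcal R_t(M_J)$. Hence $p\ge1$.

By (f1), $X=YM_J$ with $\tau\|Y\|\le\delta$. In particular $X=X_J=X_I+X_S$. Put $A=YB$. Then $\|X_I-AW_I\|\le\delta$, so $\|A\|\le3$ by (4). Since $\|W_{I^c}\|\le\delta$,
$$X=AW+X_S+O(\delta). \tag{7}$$

*Removing $W_0$.* Split $A=[A_0\ A_1]$ to match $W$. Condition (iii) gives $HPM=W_0\Lambda+HPN$ with $\tau\|H\|\le\delta^2$. Also $\|W\Lambda-W\|\le\|W_S\|\le\delta$. Therefore $W_0=HPM+O(\delta)$, and (f2) gives
$$\|W_0X^\top\|\le\|H\|t+O(\delta)=O(\delta).$$
On the other hand, multiplying (7) by $W_0^\top$ and using the spread property gives $XW_0^\top=A_0+O(\delta)$. So $A_0=O(\delta)$, and
$$X=A_1W_1+X_S+O(\delta).$$
If $p=m+1$, take $Z=A_1$.

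*Lowering the rank when $p\le m$.* No row was discarded in Step 2, so $p+q>\rho$. Let the rows of $Q$ be an orthonormal basis of $\mathcal F$. By (f1), $Q=Y'PM$ with $\tau\|Y'\|\le\delta$. Put $A'=Y'PB$. As before, $\|A'\|\le3$. This time there is no outlier term, so
$$Q=A'W+O(\delta),\qquad Q_S=O(\delta).$$
From $XQ^\top=0$, (7) and $QQ^\top=I_q$, we get
$$AWQ^\top=O(\delta),\qquad A'WQ^\top=I_q+O(\delta). \tag{8}$$

The $p+q$ rows of $A$ and $A'$ lie in the row space of $B$, which has dimension at most $\rho$. Hence $a^\top A=a'^\top A'$ for some $(a,a')\ne0$. For small $\delta$, (8) implies $|a'|\lesssim\delta|a|$. We may thus take $|a|=1$, and then $|a^\top A|\le3|a'|\lesssim\delta$. The matrix $Z=(I_p-aa^\top)A_1$ satisfies (6). ∎

**Lemma 3.2.** *Assume the hypotheses of Lemma 3.1 on $\delta$, $W$ and the input. Suppose that, whenever $|S\cup J^c|\le2k$, Step 3 produces a nonzero vector $x\ge0$ supported on $J$ with*
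$$\sum_{j\notin S}x_j\le\sum_{j\in S}x_j. \tag{9}$$
*Then Step 3 is executed at most $2k$ times, and the output satisfies (3) with constant $\delta^{-2}$.*

*Proof.* By induction, the total weight lost outside $S$ is at most the weight lost in $S$, which is at most $k$. So at most $k$ indices outside $S$ are removed, and $|S\cup J^c|\le2k$ persists. Every round removes an index, which bounds the number of rounds.

At termination, $\dim\widehat{\mathcal U}\le\rho$ and $\|P_{\widehat{\mathcal U}^\perp}M_J\|\le t$. Restricting to $I=J\setminus S$ and using (4),
$$\|P_{\widehat{\mathcal U}^\perp}B\|\le2(t+\tau)\le4\tau/\delta\le\tau/\delta^2.\qquad∎$$

*Proof of (a).* By (6), each call to $\mathcal A$ is a valid instance over $W_1$ with at most $k$ outliers. Hence $|Z^\top y|\le\alpha\kappa\delta$. The unit vector $X^\top y$ is supported on $J$, and
$$|(X^\top y)_{S^c}|\le(2\alpha+1)\kappa\delta\le1/2.$$
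This gives (9), so Lemma 3.2 applies. ∎

*Proof of (b).* Let $X=B_1W_1+C_1+N_1$ be a dictionary-free instance with $p\le m+1$ rows and parameters $\tau,\rho$. We have absorbed the effect of $\Lambda$ into $C_1$. Choose linear isometries $E_0:\mathbb R^{r-m}\to\operatorname{col}(D)^\perp$ and $E_1:\mathbb R^p\to\operatorname{col}(D)$. With $h=2\alpha\tau+1$, form
$$M=hE_0W_0+E_1X.$$
This is an $(m,k,\alpha)$-instance with $B=[hE_0\ \ E_1B_1]$, $H=E_0^\top/h$ and rank bound $\rho+r-m$. Let $\mathcal V$ be the solver's output.

We have $\|P_{\mathcal V^\perp}E_0\|\le1/2$, so $\mathcal V_0=\operatorname{col}(P_{\mathcal V}E_0)$ has dimension $r-m$. Its orthogonal complement $\mathcal V_1$ in $\mathcal V$ has dimension at most $\rho$.

Let $v=E_1B_1z$ with $|z|=1$, so that $|P_{\mathcal V^\perp}v|\le\alpha\tau$. Every $e\in\operatorname{col}(E_0)$ is orthogonal to $v$, and therefore
$$|\langle v,P_{\mathcal V}e\rangle|=|\langle P_{\mathcal V^\perp}v,P_{\mathcal V^\perp}e\rangle|\le\alpha\tau|e|/2\le\alpha\tau|P_{\mathcal V}e|.$$
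Thus $|P_{\mathcal V_0}v|\le\alpha\tau$, and $v$ is within $2\alpha\tau$ of $\mathcal V_1$. The subspace $E_1^\top\mathcal V_1$ is the required output. ∎

### 3.3. Proof of Theorem 3.2

We compute the scores in Step 3 by a semidefinite program. A *$k$-sparse pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four in $(s,u)\in\mathbb R^{2n}$. It satisfies $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le2$. It also vanishes on all multiples, of degree at most four, of
$$s_j^2-s_j,\qquad s_ju_j-u_j,\qquad \textstyle\sum_js_j-k,\qquad |u|^2-1.$$
These functionals form the feasible set of a semidefinite program of polynomial size, and every $k$-sparse unit vector $u$ defines one. On vectors $f$ of polynomials of degree at most two, $\|f\|_\sim=(\tilde{\mathbb E}|f|^2)^{1/2}$ is a seminorm. It obeys the Cauchy–Schwarz inequality and $\|Af\|_\sim\le\|A\|\|f\|_\sim$.

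**Lemma 3.3.** *Let $G$ be an $m\times n$ standard Gaussian matrix with $m\le n$. With probability $1-O(n^{-2})$, every $k$-sparse pseudo-expectation and every $I\subseteq[n]$ satisfy*
$$\Big(\frac{\tilde{\mathbb E}|Gu_I|^2}{n}\Big)^4\lesssim\frac{k+m+\log n}{n}+\frac{km\sqrt{\log n}}{n^{3/2}}.$$

*Proof of Theorem 3.2.* Set $\delta=1/(20\kappa)$ and $\alpha=\delta^{-2}$. For small $c$, with the stated probability, $W$ is $(k,\delta)$-spread and Lemma 3.3 gives $\|W_1u_I\|_\sim\le1/30$ for all $I$ and $\tilde{\mathbb E}$.

In Step 3, find $\tilde{\mathbb E}$ with $\|Xu\|_\sim\ge0.9$. Set $x_j=\tilde{\mathbb E}u_j^2$ on $J$ and $x_j=0$ elsewhere.

To see that such a functional exists, take $Z$ from (6) and a unit vector $a$ with $a^\top Z=0$. Then $|X_S^\top a|\ge1-\kappa\delta=0.95$. The $k$-sparse unit vector $u$ along $X_S^\top a$ has $|Xu|\ge a^\top Xu\ge0.95$. So it suffices to maximize $\tilde{\mathbb E}|Xu|^2$ to constant accuracy.

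For any such functional, write $Xu=Xu_{S\cap J}+X_{S^c}u$. By (6),
$$0.9\le\|u_{S\cap J}\|_\sim+3\|W_1u_{S^c}\|_\sim+\kappa\delta\le\|u_{S\cap J}\|_\sim+0.15.$$
Thus $\sum_{j\in S}x_j\ge9/16$, while $\sum_jx_j\le1$. This gives (9), and Lemma 3.2 finishes the proof. ∎

*Proof of Lemma 3.3.* Appending rows to $G$ only increases the left side, so assume $m\ge\log n$. Put $\ell=2\lceil\log n\rceil$. Let $g_j$ be the columns of $G$, and define
$$\gamma_{ij}=\langle g_i,g_j\rangle,\qquad T_j=g_jg_j^\top-I_m,\qquad R=\sum_{i\ne j}s_is_jT_iT_j.$$
With probability $1-O(n^{-2})$,
$$\|G\|^2\le9n,\qquad|g_j|^2\lesssim m,\qquad\gamma_{ij}^2\lesssim m\ell\quad(i\ne j). \tag{10}$$
We first prove
$$\tilde{\mathbb E}\|R\|_F^2\lesssim k^2(n^2+nm^2\ell). \tag{11}$$
As $R$ is symmetric, $\|R\|_F^2$ is the sum of $s_is_js_as_b\operatorname{tr}(T_iT_jT_aT_b)$ over $i\ne j$ and $a\ne b$. We group the terms by their number of distinct indices.

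*Two indices.* Each trace has absolute value at most $\|T_iT_j\|_F^2\lesssim m^3\ell$. The numbers $\tilde{\mathbb E}s_is_j$ are nonnegative and sum to $k^2$. These terms contribute $O(k^2m^3\ell)$.

*Three indices.* These terms contribute $2\sum_j\tilde{\mathbb E}[s_j\,s^\top\Gamma^{(j)}s]$. Here $\Gamma^{(j)}_{ia}=0$ unless $i,j,a$ are distinct, in which case
$$\begin{aligned}\Gamma^{(j)}_{ia}&=\operatorname{tr}(T_iT_j^2T_a)+\operatorname{tr}(T_iT_jT_aT_j)\\&=(|g_j|^2-4)\gamma_{ij}\gamma_{ia}\gamma_{aj}+\gamma_{ij}^2\gamma_{aj}^2+2\big(\gamma_{ia}^2-|T_jg_i|^2-|T_jg_a|^2+\|T_j\|_F^2\big).\end{aligned}$$
Deleting the diagonal of a positive semidefinite matrix does not increase its norm. By (10), the three summands therefore define matrices with the following bounds.

- The first has norm $\lesssim m\max_{i\ne j}\gamma_{ij}^2\,\|G\|^2\lesssim nm^2\ell$.
- The second has norm at most $\sum_{i\ne j}\gamma_{ij}^4\lesssim m\ell\,|G^\top g_j|^2\lesssim nm^2\ell$.
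- The third has entries $O(m^2\ell)$, and hence norm $\lesssim nm^2\ell$.

Since $\tilde{\mathbb E}[(s_js)^\top\Gamma^{(j)}(s_js)]\le\|\Gamma^{(j)}\|\,k\,\tilde{\mathbb E}s_j$, the contribution is $O(k^2nm^2\ell)$.

*Four indices.* The contribution is $\tilde{\mathbb E}(s\otimes s)^\top K(s\otimes s)\le k^2\|K\|$, where $K_{(i,a),(j,b)}=\operatorname{tr}(T_iT_jT_aT_b)$ for distinct indices and is zero otherwise. Write $\|Y\|_{L^\ell}=(\mathbb E\|Y\|^\ell)^{1/\ell}$.

Color the indices independently and uniformly with four colors. Keep only the entries in which $i,j,a,b$ have colors $1,2,3,4$. The average of the resulting matrix is $K/256$. For each coloring, its nonzero block is distributed as a submatrix of
$$K'=(\Theta_1\otimes\Theta_3)\,\Pi\,(\Theta_2\otimes\Theta_4)^\top.$$
Here the $\Theta_h$ are independent $n\times m^2$ matrices whose rows are independent copies of $\xi^\top=\operatorname{vec}(T_1)^\top$. The permutation matrix $\Pi$ cyclically shifts the factors of $(\mathbb R^m)^{\otimes4}$. It follows that $\|K\|_{L^\ell}\le256\|K'\|_{L^\ell}$.

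We use the following inequality [15, Thm. A.1]. For independent positive semidefinite $\nu\times\nu$ matrices $Y_i$, with $\nu\ge3$ and $q\ge1$,
$$\Big(\mathbb E\big\|\textstyle\sum_iY_i\big\|^q\Big)^{1/2q}\le\big\|\sum_i\mathbb EY_i\big\|^{1/2}+2\sqrt{e\max\{q,2\log\nu\}}\,\big(\mathbb E\max_i\|Y_i\|^q\big)^{1/2q}.$$
Apply it with $q=\ell/2$ and $Y_i=F^\top(\xi_i\xi_i^\top\otimes I)F$, where $F$ is fixed and has at most $n^4$ columns. Since $\mathbb E\xi\xi^\top\preceq2I$ and $n^{1/\ell}\le2$,
$$\|(\Theta_1\otimes I)F\|_{L^\ell}\lesssim\sqrt n\,\|F\|+\sqrt\ell\,\|(\xi^\top\otimes I)F\|_{L^\ell}.$$
Apply this to the four factors of $K'$ in turn, conditionally on the others. Each factor is replaced either by $\sqrt n$ times the identity or by $\sqrt\ell$ times a single random row.

Consider a resulting term with $h$ single rows, without its scalar coefficient. For $h\le2$, its norm is at most the product of the row lengths, which is $O(m^h)$ in $L^\ell$. For $h=3$ its norm is distributed as $\|T_1T_2T_3\|_F$, and for $h=4$ as $|\operatorname{tr}(T_1T_2T_3T_4)|$. In $L^{8\ell}$ we have $|g_1|\lesssim\sqrt m$ and $|\gamma_{12}|\lesssim\sqrt{m\ell}$. Expanding the products and using Hölder's inequality bounds these two norms by $O(m^2\ell)$ and $O(m^2\ell^2)$. Altogether,
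$$\|K\|_{L^\ell}\lesssim n^2+n^{3/2}m\ell^{1/2}+nm^2\ell+n^{1/2}m^2\ell^{5/2}+m^2\ell^4\lesssim n^2+nm^2\ell.$$
Markov's inequality gives this order of bound for $\|K\|$ with probability at least $1-n^{-2}$. This proves (11).

*Conclusion.* Let $v=Gu_I/\sqrt n$, $\beta=\tilde{\mathbb E}|v|^2$ and $\Psi=\sum_js_jT_j$. By (10), $\beta\le9$ and $\tilde{\mathbb E}|v|^4\le81$. We have $\sqrt n\,\beta=\sum_{j\in I}\tilde{\mathbb E}[u_js_j\langle g_j,v\rangle]$, so Cauchy–Schwarz gives
$$n\beta^2\le\tilde{\mathbb E}\sum_js_j\langle g_j,v\rangle^2=k\beta+\tilde{\mathbb E}\,v^\top\Psi v\lesssim k+\|\Psi v\|_\sim.$$
Next, $\tilde{\mathbb E}(1-s_j)|T_jv|^2=\|(1-s_j)T_jv\|_\sim^2\ge0$, and (10) gives $\|\sum_jT_j^2\|\lesssim mn$. By Cauchy–Schwarz and (11),
$$\|\Psi v\|_\sim^2=\sum_j\tilde{\mathbb E}s_j|T_jv|^2+\tilde{\mathbb E}\langle R,vv^\top\rangle\lesssim mn+kn+km\sqrt{n\ell}.$$
Combining the last two displays proves the lemma. ∎

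## 4. ANALYTICAL EVALUATION

We compare Theorem 3.2 first with all efficient algorithms and then with DOP. Throughout this section, $N=0$.

### 4.1. Phase Transition

Let the inliers be Gaussian and let $k\le(n-r)/2$. Almost surely, $\mathcal U$ is the only $r$-dimensional subspace containing $n-k$ columns of $M$, because any such subspace contains $r$ clean columns. Exhaustive search therefore succeeds without $D$. In this range, the benefit of the dictionary is purely computational.

In the planted sparse vector problem, one observes a rotation of an $(m+1)\times n$ matrix with $m$ Gaussian rows and one Bernoulli–Gaussian row of density $\eta$. Mao and Wein [7] conjecture that no polynomial-time algorithm recovers the sparse row once $\eta m$ exceeds $\sqrt n$ by a sufficiently large polylogarithmic factor. They support this with a lower bound against low-degree tests.

For $\eta=k/(2n)$, this observation is, with high probability, a dictionary-free instance with at most $k$ outliers. The normal to its inlier hyperplane reveals the sparse row. By Theorem 3.1(b), a polynomial-time solver for any one admissible dictionary with $k\ge n^{3/2}\operatorname{polylog}(n)/m$ would refute the conjecture. Under that conjecture, the polynomial-time threshold for (1) is therefore
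$$k\asymp\min\{n,\ n^{3/2}/m\}$$
up to logarithmic factors, for all $r\le cn$.

When $D$ and $\mathcal U$ are in general position and $d\le n_1$, the overlap is $m=\max\{0,r+d-n_1\}$. A constant fraction of outliers can thus be removed even when $r+d$ exceeds $n_1$ by about $\sqrt{n/\log n}$.

### 4.2. Comparison with DOP

No sharper analysis of (2) can reach the rate (5).

**Proposition 4.1.** *Let $L$ and $D$ be arbitrary with $1\le m<\operatorname{rank}D$, and let $n/m<k\le n$. There is a $C$ with $k$ outlier columns such that, for every $\lambda\ge0$, no minimizer $(\widehat L,\widehat C)$ of (2) has $\operatorname{col}(\widehat L)=\mathcal U$.*

*Proof.* By restricting coefficients to the row space of $D$, we may assume $D$ is injective. Let $\mathcal E=\{e:De\in\mathcal U\}$, which has dimension $m$. Choose a unit vector $e\in\mathcal E$ minimizing $\sigma=|De|$, and a unit vector $e'\perp\mathcal E$ with $\langle De,De'\rangle\le0$. Put $f=e+\zeta e'$ and $C=hf\mathbf 1_S^\top$, where $|S|=k$ and $\zeta,h>0$.

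Suppose a minimizer has $\operatorname{col}(\widehat L)=\mathcal U$. By optimality, there is a subgradient $Q$ of the nuclear norm at $\widehat L$ such that all columns of $D^\top Q$ have norm at most $\lambda$. Since $Q^\top$ is isometric on $\mathcal U$,
$$m\sigma^2\le\|D^\top Q\|_F^2\le n\lambda^2.$$
Thus $\lambda\ge\gamma\sigma/\sqrt k$, where $\gamma=\sqrt{km/n}>1$.

We can write $\widehat C=C-hZ$ and $\widehat L=L+hDZ$, where the columns $z_j$ of $Z$ lie in $\mathcal E$. Now $\|DZ\|_*\ge\sigma\|Z\|_F$ and $|f-z_j|\ge\zeta$. So the objective is at least
$$\frac{h\sigma}{\sqrt k}\sum_{j\in S}\big(|z_j|+\gamma|f-z_j|\big)-\|L\|_*\ \ge\ h\sqrt k\,\sigma\big(1+(\gamma-1)\zeta\big)-\|L\|_*.$$
The feasible pair $(M,0)$ costs at most $h\sqrt k\,(\sigma^2+\zeta^2\|D\|^2)^{1/2}+\|L\|_*$. This is strictly smaller if $\zeta$ is small and $h$ is then large. Both choices are independent of $\lambda$. ∎

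Multiplying $M$ and $D$ by a fixed invertible matrix preserves $m$, so such preconditioning does not help. For example, at $m\approx\sqrt{n/\log n}$, DOP can be defeated by about $\sqrt{n\log n}$ outliers, while Theorem 3.2 tolerates $cn$.

## 5. DISCUSSION

The reductions, the recovery guarantee and the limit on DOP are unconditional. Only the optimality of the rate $n^{3/2}/m$ rests on a conjecture. The forward reduction needs a noise-tolerant solver even when the original data are noiseless. We have not optimized the constants or run experiments.

Two cases remain open. When $r$ is close to $n$, the smear is no longer small and the reduction does not apply. When $D$ spans $\mathbb R^{n_1}$, we have $m=r$, so any gain must come from further structure, such as sparsity within the columns of $C$.

## 6. REFERENCES

[1] X. Li, J. Ren, S. Rambhatla, Y. Xu, and J. Haupt, "Robust PCA via dictionary based outlier pursuit," in *Proc. ICASSP*, 2018.

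[2] H. Xu, C. Caramanis, and S. Sanghavi, "Robust PCA via outlier pursuit," *IEEE Trans. Inform. Theory*, vol. 58, no. 5, 2012.

[3] S. Rambhatla, X. Li, J. Ren, and J. Haupt, "A dictionary-based generalization of robust PCA with applications to target localization in hyperspectral imaging," arXiv:1902.08304.

[4] T. Maunu and G. Lerman, "Robust subspace recovery with adversarial outliers," arXiv:1904.03275.

[5] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," *Information and Inference*, vol. 3, 2014.

[6] B. Barak, J. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," in *Proc. STOC*, 2014.

[7] C. Mao and A. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[8] I. Diakonikolas, S. Hopkins, A. Pensia, and S. Tiegel, "SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more," arXiv:2412.21203.

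[9] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, 2005.

[10] J. Gagnon-Bartsch and T. Speed, "Using control genes to correct for unwanted variation in microarray data," *Biostatistics*, vol. 13, 2012.

[11] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *Proc. FOCS*, 2016.

[12] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem," *J. Algorithms*, vol. 2, 1981.

[13] T. d'Orsi, P. Kothari, G. Novikov, and D. Steurer, "Sparse PCA: Algorithms, adversarial perturbations and certificates," in *Proc. FOCS*, 2020.

[14] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge University Press, 2012.

[15] R. Chen, A. Gittens, and J. Tropp, "The masked sample covariance estimator: An analysis via matrix concentration inequalities," *Information and Inference*, vol. 1, 2012.
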